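\documentclass[letterpaper,12pt,onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{times,cite,amsmath,amssymb}
\usepackage[total={6.3in,9in},top=1in,left=1.1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bO}{\mathbf{0}}
\newcommand{\bSig}{\mathbf{\Sigma}}\newcommand{\bGam}{\mathbf{\Gamma}}
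\newcommand{\bDel}{\mathbf{\Delta}}\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hb}{\bar h}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE Exact Hop-by-Hop Rate-Distortion Functions for Remote Vector
Gaussian Source Coding: Two Hops, Ordered Lines, and a Class of Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a sensor network whose nodes make noisy linear measurements of a
vector Gaussian source. A node encodes its measurement and its incoming
messages for the next node, which has its own measurement as side information
and must meet a covariance distortion constraint. The known rate-distortion
formula for this problem treats the incoming messages as memoryless Gaussian
sequences. We remove this modeling assumption. We allow arbitrary block codes,
and require that each upstream link run at its own minimum rate, with a
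distortion target in the range of the known formula. For two hops we find the
exact rate-distortion function, with no commutativity or degradedness
assumption. It can lie below the known formula by an arbitrarily large amount.
For lines of any length we find it in closed form when the information
matrices are simultaneously diagonalizable or, more generally, blockwise
ordered. Both results extend to trees whose side branches satisfy an explicit
masking condition.
\end{abstract}

\section{Introduction}

The microphones of a wireless acoustic sensor network have little power, so
those far from the base station reach it over several short hops. An
intermediate node then has two roles. As a decoder, it uses its measurement of
the sound field as side information \cite{WZ}. As an encoder, it has to merge
this measurement with what it has received.

Zahedi, {\O}stergaard, Jensen, Naylor and Bech \cite{Z14} studied this problem
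for a vector Gaussian source $\mathbf x$, with a covariance distortion
constraint $\bD_j$ on the link from node $j$ to node $k$. They reduced the
inputs of node $j$ to a sufficient statistic $T_j$. For invertible mixing
matrices and
$\bSig_{x|T_j,\mathbf y_k}\prec\bD_j\preceq\bSig_{x|\mathbf y_k}$, where
$\mathbf y_k$ is the measurement at node $k$, they obtained the
rate-distortion (RD) function
\begin{equation}\label{old}
R_j^{\rm G}=\frac12\log
\frac{|\bSig_{x|\mathbf y_k}-\bSig_{x|T_j,\mathbf y_k}|}
     {|\bD_j-\bSig_{x|T_j,\mathbf y_k}|}.
\end{equation}
In \cite{Z16} they removed the upper restriction on $\bD_j$ and allowed
general jointly Gaussian observations. The mean-squared error version is in
\cite{TC}, and scalar schemes for trees are in \cite{DW}. The converses of
\cite{Z14,Z16,TC} concern an encoder whose input is a memoryless Gaussian
sequence. A leaf of the network has such an input. Every other node receives
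codewords, and these converses do not apply to it.

The difference is known to matter. Requantization of the output of a good
source code was analyzed in \cite{Cohen}. Cuff, Su and El Gamal \cite{CSE}
proposed to forward one part of an incoming message and to recompress the
rest. For two scalar Gaussian sources they found the threshold at which their
Gaussian inner bound switches from recompression to forwarding, without a
matching converse. Schemes for vector cascades were given in \cite{EZ}. For
independent sources on trees, the sum-rate bounds of \cite{YGK} meet as the
distortion tends to zero. Exact regions are known when the first encoder also
sees the observation of the relay \cite{PWe}.

In this paper we determine the minimum rate of a node over all block codes.
We keep the hop-by-hop operation of \cite{Z14}: each upstream link has a
target in the range of (\ref{old}) and runs at its own minimum rate. Let
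$\bF_j$ denote the information matrix available at node $j$, defined in
(\ref{BF}). Our results are the following.
\begin{itemize}
\item For two hops, Theorem \ref{two} gives the RD function for every
$\bD_j\succ\bSig_{x|T_j,\mathbf y_k}$, assuming $\bF_j\succ\bO$. It is a
minimum over one matrix, and the formulas of \cite{Z14,Z16} are the value of
the objective at zero. The difference is unbounded.
\item On a line of any length with all $\bD_j\prec\bSig_{x|\mathbf y_k}$,
formula (\ref{old}) is exact at every node if and only if
$\bF_1\preceq\bF_2\preceq\cdots$ (Corollary \ref{cor}).
\item On a line of any length with blockwise ordered information matrices,
Theorem \ref{line} gives the RD function of every node in closed form. This
covers all scalar lines and all lines with circulant matrices.
\end{itemize}
Both theorems are proved for trees whose other branches are \emph{masked}
(Definition \ref{mask}). They identify a corner point of the rate region of
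the network, not the whole region.

The coding scheme is a multilayer vector form of that in \cite{CSE}. Our main
contribution is the matching converse. We show that a link at its minimum rate
preserves the law of the sufficient statistic, once a specific amount of
Gaussian noise is added, and we carry this constraint from link to link. The
use of Talagrand's inequality and continuity of entropy to fix a corner point
is due to Polyanskiy and Wu \cite{PWu}, and a related entropy comparison
appears in \cite{YGK}. Conditioning on the remote source and the use of Fisher
information come from converses for the CEO problem \cite{Oohama,EU}.

Section II formulates the problem. Section III studies the sufficient
statistics of optimal codes. Section IV derives the RD functions, and
Section V concludes the paper.

\section{Notation and Problem Formulation}

Logarithms are natural. Bold capitals are deterministic matrices, and
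$|\cdot|$ is the determinant. Italic capitals such as $X$ and $U$ are random
blocks of $N$ column vectors, and $o(1)$ refers to $N\to\infty$. We write
$\av{U,U'}=\frac1N E[UU'^T]$, $\av U=\av{U,U}$ and $\hb=h/N$, where $h$ is
differential entropy. The symbol $Z(\bGam)$ denotes a block of i.i.d.\
$\mathcal N(\bO,\bGam)$ columns, independent of all other variables. Let
\[
\gamma(\bGam)=\tfrac12\log|2\pi e\bGam|,\qquad
\ell(\bG,\bB)=\tfrac12\log\frac{|\bG|}{|\bG-\bB|}.
\]
We often use the bound $\hb(U|W)\le\gamma(\av{U-\hat U})$, valid whenever
$\hat U$ is a function of $W$.

For $\bGam\succeq\bO$ and $\bDel\succ\bO$, let
$\rho(\bGam,\bDel)=\frac12\sum_m\log\max(1,\lambda_m)$, where the $\lambda_m$
are the eigenvalues of $\bDel^{-1}\bGam$. This function is continuous, and for
$\bGam\succ\bO$ (cf.\ \cite{Z16})
\begin{equation}\label{rho}
\rho(\bGam,\bDel)
=\min_{\bO\prec\bDel'\preceq\bGam,\ \bDel'\preceq\bDel}
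 \frac12\log\frac{|\bGam|}{|\bDel'|}
=\sup_{\bS\succeq\bO}\frac12\log\frac{|\bGam+\bS|}{|\bDel+\bS|}.
\end{equation}
Indeed, $|\bGam+\bS|/|\bDel+\bS|\le|\bGam+\bS|/|\bDel'+\bS|\le|\bGam|/|\bDel'|$.
For equality, diagonalize $\bGam$ and $\bDel$ by a congruence, take $\bDel'$
to be their entrywise minimum, and take $\bS$ diagonal with entries that are
zero or tend to infinity.

The network is a finite tree directed toward the base station. The nodes that
send to $j$ are its \emph{children}, and $k$ always denotes the node to which
$j$ sends. The set $\mathcal T_j$ consists of $j$ and all nodes upstream of it.
The source emits i.i.d.\ vectors $\mathbf x\sim\mathcal N(\bO,\bSig_x)$ in
$\mathbb R^n$, and node $j$ measures
\begin{equation}
\mathbf y_j=\bA_j\mathbf x+\mathbf n_j,\qquad
\mathbf n_j\sim\mathcal N(\bO,\bSig_j).
\end{equation}
Here $\bSig_x,\bSig_j\succ\bO$, and the noises are independent of each other,
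of the source, and over time. Put $\bP_j=\bA_j^T\bSig_j^{-1}\bA_j$ and
$\tilde Y_j=\bA_j^T\bSig_j^{-1}Y_j=\bP_jX+Z_j$. The columns of $Z_j$ have
covariance $\bP_j$.

In a code of block length $N$, the message $M_j$ is a function of $Y_j$ and of
the messages of the children of $j$, and takes at most $\exp(NR_j^{(N)})$
values. Node $k$ forms an estimate $\hat X_j$ from $(M_j,Y_k)$. The RD
functions are defined recursively from the leaves.

\begin{definition}\label{rd}
A sequence of codes with $N\to\infty$ is \emph{admissible for $j$} if
$\av{X-\hat X_l}\preceq\bD_l+o(1)\bI$ for all $l\in\mathcal T_j$, and
$\limsup R_l^{(N)}\le R_l$ for all $l\in\mathcal T_j\setminus\{j\}$. The RD
function $R_j$ is the infimum of $\limsup R_j^{(N)}$ over such sequences. An
admissible sequence that attains it is \emph{optimal for $j$}.
\end{definition}

Thus the upstream codes may be designed to help node $j$, as long as they
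spend no extra rate. It is convenient to work with the information matrices
\begin{equation}\label{BF}
\bQ_j=\bSig_x^{-1}+\bP_k,\qquad \bB_j=\bD_j^{-1}-\bQ_j,\qquad
\bF_j=\bP_j+\sum_{i\text{ child of }j}\bB_i .
\end{equation}
Node $k$ has $\bQ_j$ and needs a further $\bB_j$, while node $j$ has $\bF_j$
to offer. Except where stated, we assume that every sending node satisfies
\begin{equation}\label{range}
\bO\preceq\bB_j\prec\bF_j .
\end{equation}
At a leaf this requires $\bA_j$ to have full column rank. Beyond
(\ref{range}), the sizes and ranks of the mixing matrices are unrestricted.

For the node $j$ under discussion, write $\bK(\bG)=(\bQ_j+\bG)^{-1}$. Then
$\bK(\bO)=\bSig_{x|\mathbf y_k}$ and $\bK(\bB_j)=\bD_j$. Suppose the incoming
messages are replaced by outputs of memoryless Gaussian test channels with
distortions $\bD_i$, and $T_j$ is sufficient for these outputs and
$\mathbf y_j$. Then $\bSig_{x|T_j,\mathbf y_k}=\bK(\bF_j)$.\footnote{Each
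estimate $\hat X_i$ formed at node $j$ already depends on $Y_j$. In
(\ref{BF}) this measurement is counted once.} So (\ref{range}) is the range of
(\ref{old}). From the identity
\begin{equation}\label{Kid}
\bK(\bC)-\bK(\bF)=\bK(\bC)(\bF-\bC)\bK(\bF)
\end{equation}
we can rewrite (\ref{old}) as
\begin{equation}\label{RG}
R_j^{\rm G}=\kappa_j+\ell(\bF_j,\bB_j),\qquad
\kappa_j=\frac12\log\frac{|\bQ_j+\bB_j|}{|\bQ_j|}.
\end{equation}

\section{Sufficient Statistics of Coded Messages}

We first need a way to say that two blocks have almost the same law.

\begin{definition}
Let $d_W(U,U')$ be the infimum of $(\tr\av{U-U'})^{1/2}$ over all couplings of
$(U,W)$ and $(U',W)$ that share the same $W$. We write $U\approx_W U'$ if
$d_W(U,U')\to0$.
\end{definition}

This is a conditional Wasserstein distance, and it satisfies the triangle
inequality. The relation $\approx_W$ is preserved if we multiply both sides by
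a fixed matrix, add a function of $W$, or add a block that is conditionally
independent of each side given $W$. We may also delete a part of $W$, or
adjoin to $W$ a variable that is conditionally independent of each side given
$W$. For bounded second moments, $U\approx_WU'$ implies $\av U-\av{U'}\to\bO$.

Adding independent noise lowers mutual information and raises entropy. Hence,
for $\bO\prec\bGam\preceq\bGam'$,
\begin{equation}\label{dp}
0\le\tfrac1N I(U;U+Z(\bGam)|W)-\tfrac1N I(U;U+Z(\bGam')|W)
\le\gamma(\bGam')-\gamma(\bGam).
\end{equation}
The next lemma collects, in the form we need, the two tools used in
\cite{PWu}.

\begin{lemma}\label{tools}
Let $\bGam\succ\bO$, and let all blocks have finite second moments.

(a) If $U\approx_WU'$, then $\hb(U+Z(\bGam)|W)-\hb(U'+Z(\bGam)|W)\to0$.

(b) If $\hat U$ is a function of $W$ and
$\av{U-\hat U}\preceq\bGam+o(1)\bI$, then
\[
d_W\big(U,\hat U+Z(\bGam)\big)^2\le
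2\lambda_{\max}(\bGam)\big(\gamma(\bGam)-\hb(U|W)\big)+o(1).
\]
\end{lemma}

\begin{IEEEproof}
(a) Couple the blocks so that $V=U'-U$ has $\av V\to\bO$, and fix
$0<\theta<1$. The block $U'+Z(\bGam)$ can be realized as the sum of
$U+Z((1-\theta)\bGam)$ and $V+Z(\theta\bGam)$. Therefore
\[
I(U';U'+Z(\bGam)|W)\le I(U;U+Z((1-\theta)\bGam)|W)+I(V;V+Z(\theta\bGam)|W).
\]
The last term is $o(N)$. By (\ref{dp}), the term before it is at most
$I(U;U+Z(\bGam)|W)-\frac{nN}2\log(1-\theta)$. Divide by $N$, let $N\to\infty$
and then $\theta\to0$. The same bound holds with $U$ and $U'$ exchanged.

(b) Talagrand's inequality \cite{Tal} states that
$W_2^2(\mu,\mathcal G)\le2\lambda D(\mu\|\mathcal G)$ for a nondegenerate
Gaussian law $\mathcal G$ whose covariance has largest eigenvalue $\lambda$.
Apply it to the conditional law of $U-\hat U$ given $W$ and the law of
$Z(\bGam)$. The divergence, averaged over $W$ and divided by $N$, equals
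$\gamma(\bGam)-\hb(U|W)+\frac12\tr(\bGam^{-1}\av{U-\hat U}-\bI)$.
\end{IEEEproof}

For an arbitrary code, define
\begin{equation}
\Xi_j=E\Big[\sum_{l\in\mathcal T_j}Z_l\,\Big|\,X,M_j\Big],\qquad
\Psi_j=Z_j+\sum_{i\text{ child of }j}\Xi_i .
\end{equation}
The block $\bF_jX+\Psi_j$ will take the place of the statistic $T_j$. Given
$X$, the terms of $\Psi_j$ are independent and have mean zero. Moreover,
$\Psi_j$ is the conditional mean of $\sum_{l\in\mathcal T_j}Z_l$ given $X$ and
the inputs of node $j$. It follows that
\begin{equation}\label{pyth}
\Xi_j=E[\Psi_j|X,M_j],\qquad \av{\Psi_j-\Xi_j}=\av{\Psi_j}-\av{\Xi_j}.
\end{equation}

Let $\Lambda=\bSig_x^{-1}X-Z_k-\sum_{l\in\mathcal T_j}Z_l$. This block is
uncorrelated with the measurements of the nodes in $\mathcal T_j\cup\{k\}$,
hence independent of them, and $\av{X,\Lambda}=\bI$. Let $O$ be a function of
these measurements that determines $\hat X_j$, and put
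$\Lambda_O=E[\Lambda|X,O]$. Then $\av{X-\hat X_j,\Lambda_O}=\bI$, so for every
symmetric $\bH$
\begin{equation}\label{stein}
\av{X-\bH\Lambda_O-\hat X_j}=\av{X-\hat X_j}-2\bH+\bH\av{\Lambda_O}\bH .
\end{equation}
For $O=(M_j,Y_k)$ we have $\Lambda_O=\bSig_x^{-1}X-Z_k-\Xi_j$ and
$\av{\Lambda_O}=\bQ_j+\av{\Xi_j}$. The choice $\bH=\av{\Lambda_O}^{-1}$ gives
the van Trees inequality $\av{X-\hat X_j}\succeq\av{\Lambda_O}^{-1}$. The
distortion constraint therefore implies
\begin{equation}\label{vt}
\av{\Xi_j}\succeq\bB_j-o(1)\bI .
\end{equation}

\begin{lemma}\label{rigid}
Consider a sequence admissible for $j$ with $\av{\Psi_j}\to\bF_j$. For
$\bG\succ\bF_j$ put
\[
L_j(\bG)=\kappa_j+\liminf\hb(\Psi_j+Z(\bG-\bF_j)|X)-\gamma(\bG-\bB_j).
\]
Then $\liminf R_j^{(N)}\ge L_j(\bG)$. Suppose further that
$\limsup R_j^{(N)}\le\liminf_{\epsilon\downarrow0}L_j(\bG^*+\epsilon\bI)$
for some $\bG^*\succeq\bF_j$. Then
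\begin{gather}
\Psi_j+Z(\bG^*-\bF_j)\approx_X\Xi_j+Z(\bG^*-\bB_j),\label{r1}\\
\av{\Xi_j}\to\bB_j,\qquad \hb(X|M_j,Y_k)\to\gamma(\bD_j).\label{r2}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Let $\Psi'=\Psi_j+Z(\bG-\bF_j)$. Since $M_j$ and $Y_k$ are independent given
$X$,
\[
NR_j^{(N)}\ge H(M_j|Y_k)=I(X;M_j|Y_k)+H(M_j|X)
\ge I(X;M_j|Y_k)+I(\Psi';M_j|X).
\]
Equivalently,
$R_j^{(N)}\ge\kappa_j+\hb(\Psi'|X)-\gamma(\bG-\bB_j)+e_1+e_2$, where
\[
e_1=\gamma(\bD_j)-\hb(X|M_j,Y_k),\qquad
e_2=\gamma(\bG-\bB_j)-\hb(\Psi'|X,M_j).
\]
The distortion constraint gives $e_1\ge-o(1)$. By (\ref{pyth}) and (\ref{vt})
we have $\av{\Psi'-\Xi_j}\preceq\bG-\bB_j+o(1)\bI$, so $e_2\ge-o(1)$. This
proves the lower bound.

Under the further hypothesis, take $\bG=\bG^*+\epsilon\bI$. Then
$\limsup(e_1+e_2)\le\delta(\epsilon)$, where $\delta(\epsilon)\to0$ as
$\epsilon\downarrow0$. As $e_1$ does not depend on $\epsilon$, it tends to
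zero. Lemma \ref{tools}(b) with $W=(X,M_j)$ yields
\[
\limsup d_X\big(\Psi',\Xi_j+Z(\bG-\bB_j)\big)^2
\le2\lambda_{\max}(\bG-\bB_j)\,\delta(\epsilon).
\]
Removing the noise $Z(\epsilon\bI)$ moves each side by at most
$\sqrt{n\epsilon}$. Letting $\epsilon\downarrow0$ proves (\ref{r1}). Comparing
second moments in (\ref{r1}) gives $\av{\Xi_j}\to\bB_j$.
\end{IEEEproof}

We now identify nodes at which the rest of the input supplies enough noise to
hide the codebook of each child.

\begin{definition}\label{mask}
Node $j$ \emph{masks} a set of its children if they are regular and can be
listed as $i_1,\dots,i_p$ so that
\begin{equation}\label{maskeq}
\bF_{i_m}\preceq\bP_j+\bB_{i_1}+\dots+\bB_{i_m},\qquad m=1,\dots,p .
\end{equation}
A node is \emph{regular} if it masks the set of all its children. The empty
set is always masked, so leaves are regular.
\end{definition}

\begin{theorem}\label{reg}
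(a) If node $j$ masks $i_1,\dots,i_p$, then every sequence admissible for $j$
satisfies
\[
Z_j+\Xi_{i_1}+\dots+\Xi_{i_p}\approx_X Z(\bP_j+\bB_{i_1}+\dots+\bB_{i_p}).
\]
(b) If node $j$ is regular, then $R_j=R_j^{\rm G}$, and every sequence optimal
for $j$ satisfies (\ref{r2}) and
\begin{equation}\label{gauss}
\Xi_j+Z(\bF_j-\bB_j)\approx_XZ(\bF_j).
\end{equation}
\end{theorem}

\begin{IEEEproof}
We use induction from the leaves. A sequence admissible for $j$ is optimal for
each child, so (\ref{gauss}) holds for each regular child.

(a) Let $\bH_m$ be the right side of (\ref{maskeq}), with $\bH_0=\bP_j$. If the
claim holds for the first $m-1$ children, then
\begin{align*}
Z_j+\Xi_{i_1}+\dots+\Xi_{i_m}&\approx_X\Xi_{i_m}+Z(\bH_{m-1})\\
&\approx_X\Xi_{i_m}+Z(\bF_{i_m}-\bB_{i_m})+Z(\bH_m-\bF_{i_m})
\approx_XZ(\bH_m).
\end{align*}

(b) By (a), $\Psi_j\approx_XZ(\bF_j)$. Hence $\av{\Psi_j}\to\bF_j$, and Lemma
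\ref{tools}(a) gives $L_j(\bG)=\kappa_j+\ell(\bG,\bB_j)$. Letting
$\bG\downarrow\bF_j$ shows that $R_j\ge R_j^{\rm G}$. The construction in
Section \ref{upper}, which uses none of the lower bounds, attains
$R_l^{\rm G}$ on all links $l\in\mathcal T_j$ at once. Thus $R_j=R_j^{\rm G}$,
and Lemma \ref{rigid} with $\bG^*=\bF_j$ applies to every optimal sequence.
\end{IEEEproof}

\section{Rate-Distortion Function}

We turn to nodes with a child that need not be masked. The first theorem
applies in particular to the relay of a two-hop line, whose only child is a
leaf.

\begin{theorem}\label{two}
Let node $j$ have a regular child $i$ and mask the set of its other children.
At node $j$, in place of (\ref{range}), assume only that $\bF_j\succ\bO$ and
$\bD_j\succ\bK(\bF_j)$. Then
\begin{equation}\label{main}
R_j=\min_{\bO\preceq\bC\preceq\bB_i}\left\{
\frac12\log\frac{|\bK(\bO)-\bK(\bF_i)|}{|\bK(\bC)-\bK(\bF_i)|}
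+\rho\big(\bK(\bC)-\bK(\bF_j),\,\bD_j-\bK(\bF_j)\big)\right\}.
\end{equation}
\end{theorem}

The matrix $\bC$ is the part of the information from node $i$ that is
forwarded unchanged. At $\bC=\bO$ the objective is the formula of \cite{Z16},
which equals (\ref{old}) when $\bD_j\preceq\bK(\bO)$.

\begin{corollary}\label{cor}
(a) In the setting of Theorem \ref{two}, if $\bB_i\preceq\bB_j$, then
\begin{equation}\label{closed}
R_j=R_j^{\rm G}-\rho\big(\bI-\bB_i^{1/2}\bF_i^{-1}\bB_i^{1/2},\;
\bI-\bB_i^{1/2}\bF_j^{-1}\bB_i^{1/2}\big).
\end{equation}
(b) In the same setting, if $\bB_i,\bB_j\succ\bO$, then $R_j=R_j^{\rm G}$ when
$\bF_i\preceq\bF_j$, and $R_j<R_j^{\rm G}$ otherwise.

\noindent
(c) On a line $1\to2\to\cdots$ with all $\bB_j\succ\bO$, we have
$R_j=R_j^{\rm G}$ for every $j$ if and only if
$\bF_1\preceq\bF_2\preceq\cdots$.
\end{corollary}

\begin{IEEEproof}
For $\bC\preceq\bB_j$, (\ref{Kid}) shows that the objective in (\ref{main})
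equals
\[
R_j^{\rm G}-\frac12\log\frac{|\bI-\bF_i^{-1}\bC|}{|\bI-\bF_j^{-1}\bC|}.
\]
The matrices $\bC=\bB_i^{1/2}(\bI+\bS)^{-1}\bB_i^{1/2}$ with $\bS\succeq\bO$
are dense in the feasible set. Substituting them and using (\ref{rho}) proves
(a). If $\bF_i\preceq\bF_j$, node $j$ is regular and Theorem \ref{reg} applies.
Otherwise some vector $\mathbf v$ has
$\mathbf v^T\bF_i^{-1}\mathbf v<\mathbf v^T\bF_j^{-1}\mathbf v$, and
$\bC=\epsilon\mathbf v\mathbf v^T$ with small $\epsilon$ proves (b). For (c),
all nodes are regular if the $\bF_j$ are nondecreasing. If they are not, apply
(b) at the first failure.
\end{IEEEproof}

For example, take $n=1$, a leaf with $\bP_1=2$, a relay with
$\bP_2=\eta\in(0,1)$, and $\bB_1=\bB_2=1$. Then
$R_2^{\rm G}-R_2=\frac12\log\frac{1+\eta}{2\eta}$, which is unbounded as
$\eta\to0$. In general, the saving in (\ref{closed}) has the
generalized-eigenvalue form of a Gaussian MIMO secrecy capacity
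\cite{LS,Bustin}.

On a longer path, a node can forward information that was encoded several hops
earlier.

\begin{definition}\label{ord}
A path of sending nodes $1\to2\to\dots\to J$ is \emph{ordered} if, after an
invertible linear change of coordinates of $\mathbf x$, all its $\bF_j$ and
$\bB_j$ are block diagonal with the same block structure, and within each
diagonal block both $\{\bF_1,\dots,\bF_J\}$ and $\{\bB_1,\dots,\bB_J\}$ are
totally ordered by $\preceq$.
\end{definition}

These orders need not follow the path, and they may differ from block to
block. A path is ordered if its information matrices are simultaneously
diagonalizable. This happens if $n=1$, or if all mixing, covariance and
distortion matrices are circulant. A line with equal $\bP_j$ and pairwise
comparable $\bD_j$ is ordered even if its matrices do not commute.

Fix one diagonal block and suppress it in the notation. List the distinct
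values among $\bO,\bB_1,\dots,\bB_J$ as
$\bO=\bC_0\preceq\bC_1\preceq\cdots$, and define the integers $b_j$ by
$\bB_j=\bC_{b_j}$. We call the increment $\bC_a-\bC_{a-1}$ \emph{layer} $a$.
Let
\begin{align}
\pi_a(\bG)&=\frac12\log\frac{|\bG-\bC_{a-1}|}{|\bG-\bC_a|},
&&a\ge1,\ \bG\succ\bC_a,\\
\bG_{j,a}&=\max\{\bF_i:\ 1\le i\le j,\ b_l\ge a\text{ for all }i\le l<j\},
&&a\ge0.\label{Gja}
\end{align}

\begin{theorem}\label{line}
Let $1\to\dots\to J$ be an ordered path. Suppose that node $1$ is regular and
that each node $j\ge2$ masks the set of its children other than $j-1$, as is
always the case on a line starting at a leaf. Then for $1\le j\le J$
\begin{equation}\label{lineeq}
R_j=\kappa_j+\sum_{\rm blocks}\ \sum_{a=1}^{b_j}\pi_a(\bG_{j,a}).
\end{equation}
\end{theorem}

The function $\pi_a$ is nonincreasing. So each layer is encoded by the best
informed node from which it can travel to link $j$ without interruption.
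Replacing every $\bG_{j,a}$ by $\bF_j$ gives back (\ref{RG}).

\subsection{Lower Bound}

We begin with Theorem \ref{two}, for which we need three lemmas. The first is
a block form of a known extremal inequality.

\begin{lemma}\label{ext}
If $\bGam_1,\bGam_2\succ\bO$ and $\av U\preceq\bSig_+$, then for any $W$
\[
\hb(U+Z(\bGam_1)|W)-\hb(U+Z(\bGam_2)|W)\le
\max_{\bO\preceq\bSig\preceq\bSig_+}
\frac12\log\frac{|\bSig+\bGam_1|}{|\bSig+\bGam_2|}.
\]
\end{lemma}

\begin{IEEEproof}
For $N=1$ this is the conditional extremal inequality of Liu and Viswanath
\cite{LV} with weight $\mu=1$; see also \cite{LS}. In general, let
$\mathbf o_{1t}$ and $\mathbf o_{2t}$ be the columns of the two noisy blocks.
Let $W_t$ consist of $W$, the $\mathbf o_{1s}$ with $s<t$, and the
$\mathbf o_{2s}$ with $s>t$. The left side telescopes into
$\frac1N\sum_t[h(\mathbf o_{1t}|W_t)-h(\mathbf o_{2t}|W_t)]$. The noises at
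time $t$ are independent of $(U,W_t)$. Apply the case $N=1$ to column $t$ of
$U$, with $t$ uniformly random and conditioning variable $(t,W_t)$.
\end{IEEEproof}

The second lemma exchanges a supremum and a minimum.

\begin{lemma}\label{minimax}
Let symmetric matrices satisfy $\bK_1,\bK_2\prec\bE_-\prec\bE_+$ and
$\bK_2\prec\bD$. With both minima taken over $\bE_-\preceq\bE\preceq\bE_+$,
\begin{multline*}
\sup_{\bS\succeq\bO}\min_{\bE}\ \frac12\log
\frac{|\bE-\bK_2+\bS|}{|\bD-\bK_2+\bS|\,|\bE-\bK_1|}\\
\ge\min_{\bE}\Big\{\rho(\bE-\bK_2,\bD-\bK_2)-\frac12\log|\bE-\bK_1|\Big\}.
\end{multline*}
\end{lemma}

\begin{IEEEproof}
The proof is given in the appendix.
\end{IEEEproof}

The message $M_i$ is designed to be decoded with $Y_j$, whereas the rate of
link $j$ must be bounded given $Y_k$. The third lemma bridges this gap. Fix a
sequence admissible for $j$, and for $\bG\succeq\bB_i$ define
\[
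X_{\bG}=\bK(\bG)\big(\tilde Y_k+\bG X+\Xi_i+Z(\bG-\bB_i)\big).
\]

\begin{lemma}\label{code}
In the setting of Theorem \ref{two}, there are blocks $\check X$ such that for
every $\bG\succeq\bB_i$
\[
X_{\bG}\approx_{Y_k}\check X+Z\big(\bK(\bB_i)-\bK(\bG)\big).
\]
\end{lemma}

\begin{IEEEproof}
By Theorem \ref{reg}, (\ref{r2}) holds for link $i$. Put $U=\bB_iX+\Xi_i$.
Apply (\ref{stein}) to link $i$, with $O=(M_i,Y_j)$ and $\bH=\bD_i$. Here
$\av{\Lambda_O}\to\bD_i^{-1}$ and $X-\bD_i\Lambda_O=\bD_i(U+\tilde Y_j)$.
Hence $\av{U-\hat U}\to\bO$, where $\hat U=\bD_i^{-1}\hat X_i-\tilde Y_j$ is a
function of $(M_i,Y_j)$. Choose positive numbers $\delta_N\to0$ with
$\delta_N^2\ge\tr\av{U-\hat U}$, and let
\[
V=U+Z(\delta_N\bI),\qquad W=(V,Y_k),\qquad
\check X=\bK(\bB_i)(V+\tilde Y_k).
\]
Since $X-\check X=\bK(\bB_i)(\bSig_x^{-1}X-Z_k-\Xi_i-(V-U))$, we have
$\av{X-\check X}\to\bK(\bB_i)$. We show that this error is asymptotically
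Gaussian given $W$.

As $U$ is a function of $(X,M_i)$, the maximum entropy bound gives
\[
\tfrac1NI(X;V|M_i,Y_j,Y_k)
\le\tfrac12\log|\bI+\delta_N^{-1}\av{U-\hat U}|\le\delta_N/2 .
\]
It also gives
$\frac1NI(X;Y_k|M_i,Y_j)\le\frac12\log|\bI+\bD_i\bP_k|+o(1)$. Subtract both
bounds from $\hb(X|M_i,Y_j)\to\gamma(\bD_i)$, and drop $M_i$ from the
conditioning. Since $\bD_i^{-1}+\bP_k=\bQ_j+\bB_i+\bP_j$, we obtain
\begin{equation}\label{h1}
\hb(X|W,Y_j)\ge\gamma(\bK(\bB_i+\bP_j))-o(1).
\end{equation}

The noise in $Y_j$ is independent of $(X,W)$. For $0\le s\le1$, let
\[
\bE_s=\av{X-E[X\,|\,W,\sqrt s\,\bA_jX+Z(\bSig_j)]}.
\]
These matrices are invertible, because the corresponding conditional entropies
are finite. The measurement with parameter $1$ is equivalent to two
measurements with parameters $s$ and $1-s$ and independent noises. Using the
second one for a columnwise linear update of the estimate shows that
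\begin{equation}\label{upd}
\bE_1^{-1}\succeq\bE_s^{-1}+(1-s)\bP_j .
\end{equation}
Now $\bE_0\preceq\av{X-\check X}$, so (\ref{upd}) at $s=0$ gives
$\bE_1\preceq\bK(\bB_i+\bP_j)+o(1)\bI$. On the other hand, $\gamma(\bE_1)$ is
at least the left side of (\ref{h1}). This forces $\bE_1\to\bK(\bB_i+\bP_j)$.
By (\ref{upd}) again, $\bE_s\succeq\bK(\bB_i+s\bP_j)-o(1)\bI$ uniformly in $s$.

The I-MMSE formula \cite{GSV} states that
$\frac{d}{ds}I(\mathbf u;\sqrt s\,\mathbf u+\mathbf z)$ is half the minimum
mean-squared error in estimating $\mathbf u$, when $\mathbf u$ has finite
second moment and $\mathbf z$ is independent standard Gaussian noise. Applied
given $W$, it yields
\[
\tfrac1NI(X;Y_j|W)=\frac12\int_0^1\tr(\bP_j\bE_s)\,ds
\ge\gamma(\bK(\bB_i))-\gamma(\bK(\bB_i+\bP_j))-o(1).
\]
Adding (\ref{h1}) gives $\hb(X|W)\ge\gamma(\bK(\bB_i))-o(1)$. By Lemma
\ref{tools}(b), $X-\check X\approx_WZ(\bK(\bB_i))$.

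Finally, let $\bDel=\bG-\bB_i$. Up to the vanishing term $\bK(\bG)(V-U)$, the
block $X_{\bG}$ equals $\check X+\bK(\bG)\big(\bDel(X-\check X)+Z(\bDel)\big)$.
The lemma follows from
\[
\bK(\bG)\big(\bDel\bK(\bB_i)\bDel+\bDel\big)\bK(\bG)=\bK(\bB_i)-\bK(\bG).
\]
\end{IEEEproof}

\begin{IEEEproof}[Lower bound in Theorem \ref{two}]
By Theorem \ref{reg},
\begin{equation}\label{psi}
\Psi_j\approx_X\Xi_i+Z(\bF_j-\bB_i),\qquad\av{\Psi_j}\to\bF_j .
\end{equation}
Apply (\ref{stein}) with $\bH=\bK(\bF_j)$ and with $O$ consisting of $Y_k$ and
all inputs of node $j$. Then $\Lambda_O=\bSig_x^{-1}X-Z_k-\Psi_j$, and the
block $\tilde X=X-\bH\Lambda_O=\bK(\bF_j)(\tilde Y_k+\bF_jX+\Psi_j)$ satisfies
\[
\av{\tilde X-\hat X_j}\preceq\bD_j-\bK(\bF_j)+o(1)\bI .
\]
Fix $\epsilon>0$ and $\bS\succeq\bO$, and put
\[
\bK_1=\bK(\bF_i)-\epsilon\bI,\quad \bK_2=\bK(\bF_j)-\epsilon\bI,\quad
\bE_-=\bK(\bB_i),\quad \bE_+=\bK(\bO)+\epsilon\bI .
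\]
From $NR_j^{(N)}\ge I(\tilde X+Z(\epsilon\bI+\bS);M_j|Y_k)$ we get
\begin{equation}\label{slb}
R_j^{(N)}\ge\hb(\tilde X+Z(\epsilon\bI+\bS)|Y_k)
-\gamma(\bD_j-\bK_2+\bS)-o(1).
\end{equation}

Let $U_0=\check X-\bK(\bO)\tilde Y_k$. By (\ref{psi}),
$\tilde X\approx_{Y_k}X_{\bF_j}$. Lemmas \ref{code} and \ref{tools}(a) then
give
\begin{equation}\label{e2}
\hb(\tilde X+Z(\epsilon\bI+\bS)|Y_k)
=\hb(U_0+Z(\bE_--\bK_2+\bS)|Y_k)+o(1).
\end{equation}
By (\ref{gauss}) for node $i$,
$X_{\bF_i}\approx_{Y_k}\bK(\bF_i)(\tilde Y_k+\bF_iX+Z(\bF_i))$. Given $Y_k$,
the right side is Gaussian with mean $\bK(\bO)\tilde Y_k$ and independent
columns of covariance $\bK(\bO)-\bK(\bF_i)$. So Lemma \ref{code} gives
\[
U_0+Z(\bK(\bB_i)-\bK(\bF_i))\approx_{Y_k}Z(\bK(\bO)-\bK(\bF_i)).
\]
Consequently $\av{U_0}\preceq\bE_+-\bE_-$ for large $N$, and by Lemma
\ref{tools}(a)
\begin{equation}\label{e1}
\hb(U_0+Z(\bE_--\bK_1)|Y_k)\to\gamma(\bK(\bO)-\bK_1).
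\end{equation}

Use Lemma \ref{ext}, with $\bE=\bSig+\bE_-$, to compare the entropies in
(\ref{e1}) and (\ref{e2}). Substituting in (\ref{slb}),
\[
\liminf R_j^{(N)}\ge\min_{\bE_-\preceq\bE\preceq\bE_+}\frac12\log
\frac{|\bK(\bO)-\bK_1|\,|\bE-\bK_2+\bS|}{|\bE-\bK_1|\,|\bD_j-\bK_2+\bS|}.
\]
Take the supremum over $\bS$ and apply Lemma \ref{minimax}. Then let
$\epsilon\downarrow0$, using continuity and compactness. With $\bE=\bK(\bC)$,
the result is the right side of (\ref{main}).
\end{IEEEproof}

\begin{IEEEproof}[Lower bound in Theorem \ref{line}]
A change of coordinates acts on all information matrices by the same
congruence and changes neither $R_j$ nor $\kappa_j$. So we work in the
coordinates of Definition \ref{ord}. Let $\mathcal F$ be the finite set of
block diagonal matrices each of whose blocks is the corresponding block of one
of $\bF_1,\dots,\bF_J$. Write $\vee$ for the blockwise maximum on $\mathcal F$.
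Define
\begin{align*}
\iota_j(\bG)&=\liminf\tfrac1NI(\Xi_j;\Xi_j+Z(\bG-\bB_j)|X),
&&\bG\succ\bB_j,\\
\Phi_j(\bG)&=\sum_{\rm blocks}\sum_{a=1}^{b_j}\pi_a(\bG\vee\bG_{j,a}),
&&\bG\in\mathcal F .
\end{align*}
By (\ref{dp}), $\iota_j$ is nonincreasing, and
$\iota_j(\bG+\epsilon\bI)\to\iota_j(\bG)$ as $\epsilon\downarrow0$. We prove by
induction on $j$ that (\ref{lineeq}) holds and that every sequence optimal for
$j$ satisfies
\begin{equation}\label{ind}
\av{\Xi_j}\to\bB_j,\qquad
\iota_j(\bG)\ge\Phi_j(\bG)\quad\text{for all }\bG\in\mathcal F
\text{ with }\bG\succ\bB_j .
\end{equation}
To start the induction, set $\Xi_0$, $\bB_0$, $b_0$, $\iota_0$ and $\Phi_0$ to
zero.

Let $\bG^*\in\mathcal F$ have blocks $\bG_{j,b_j}$. Then
$\bG^*\succeq\bF_j\succ\bB_j$. Also $\bG^*\succ\bB_{j-1}$. This is clear in a
block with $b_j\ge b_{j-1}$, and in any other block
$\bG^*\succeq\bF_{j-1}\succ\bB_{j-1}$. We claim that for $\bG\in\mathcal F$
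with $\bG\succeq\bG^*$,
\begin{equation}\label{comb}
\Phi_j(\bG)-\ell(\bG,\bB_j)=\Phi_{j-1}(\bG)-\ell(\bG,\bB_{j-1}).
\end{equation}
In each block, the left side is the sum over $a\le b_j$ of
$\pi_a(\bG\vee\bG_{j,a})-\pi_a(\bG)$. The right side is the sum of the same
terms over $a\le b_{j-1}$, since $\bG_{j,a}=\bF_j\vee\bG_{j-1,a}$ for such $a$
and $\bG\succeq\bF_j$. A term with $a>b_{j-1}$ vanishes, because then
$\bG_{j,a}=\bF_j$. A term with $a>b_j$ vanishes, because $\bG_{j,a}$ is
nonincreasing in $a$. This proves (\ref{comb}). The same monotonicity shows
that $\kappa_j+\Phi_j(\bG^*)$ is the right side of (\ref{lineeq}).

Take a sequence admissible for $j$. Theorem \ref{reg}(a) gives
\begin{equation}\label{psi2}
\Psi_j\approx_X\Xi_{j-1}+Z(\bF_j-\bB_{j-1}),
\end{equation}
so $\av{\Psi_j}\to\bF_j$. By Lemma \ref{tools}(a), for $\bG\succ\bF_j$,
\[
L_j(\bG)=\kappa_j+\iota_{j-1}(\bG)+\ell(\bG,\bB_j)-\ell(\bG,\bB_{j-1}).
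\]
The induction hypothesis and (\ref{comb}) now give
$\lim_{\epsilon\downarrow0}L_j(\bG^*+\epsilon\bI)\ge\kappa_j+\Phi_j(\bG^*)$.
By Lemma \ref{rigid} this proves the lower bound, and with Section \ref{upper}
it proves (\ref{lineeq}).

If the sequence is optimal for $j$, the second part of Lemma \ref{rigid}
therefore applies. It gives $\av{\Xi_j}\to\bB_j$ and, with (\ref{psi2}),
\[
\Xi_{j-1}+Z(\bG^*-\bB_{j-1})\approx_X\Xi_j+Z(\bG^*-\bB_j).
\]
For $\bG\succeq\bG^*$, apply Lemma \ref{tools}(a) with
$\bGam=\bG-\bG^*+\epsilon\bI$ and let $\epsilon\downarrow0$. We obtain
\[
\iota_j(\bG)-\ell(\bG,\bB_j)=\iota_{j-1}(\bG)-\ell(\bG,\bB_{j-1}).
\]
Comparison with (\ref{comb}) proves (\ref{ind}) for $\bG\succeq\bG^*$. For any
other $\bG\in\mathcal F$ with $\bG\succ\bB_j$,
\[
\iota_j(\bG)\ge\iota_j(\bG\vee\bG^*)\ge\Phi_j(\bG\vee\bG^*)=\Phi_j(\bG),
\]
since $\bG_{j,a}\succeq\bG^*$ for $a\le b_j$. This completes the induction.
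\end{IEEEproof}

\subsection{Upper Bound}\label{upper}

We use dithered lattice quantizers, for which the following facts are standard
\cite{ZF}. With subtractive dither, the output is the input plus an independent
error $\nu$ that is uniform on the Voronoi cell. If the input and a variable
$O$ are jointly independent of the dither, the entropy of the lattice index
given the dither and $O$ is $h(\text{output}|O)-h(\nu)$. Finally, there are
lattices in $\mathbb R^N$ for which $\nu$ has unit second moment per dimension
and $\hb(\nu)\to\frac12\log2\pi e$.

Call $T=\bG X+\Upsilon$ a \emph{statistic with information $\bG$} if its noise
$\Upsilon$ has mean zero, is independent of $X$, and has $\av\Upsilon=\bG$. The
blocks $\tilde Y_l$ are statistics whose noises are orthogonal with respect to
$\av{\cdot,\cdot}$. We use two operations, each of which replaces its inputs by
its outputs and keeps all noises orthogonal.

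\emph{Merging.} Statistics are added, and their information matrices add.

\emph{Splitting.} Let $T$ have information $\bG$, and let
$\bO\preceq\bDel\prec\bG$. Write $\bDel=\bL\bL^T$ with $\bL$ of full column
rank, and put $\bN=\bI-\bL^T\bG^{-1}\bL\succ\bO$. Quantize the rows of
$\bN^{-1/2}\bL^T\bG^{-1}T$ with new independent dithers, and multiply by
$\bN^{1/2}$. The result is
\begin{equation}\label{scheme}
V=\bL^T\bG^{-1}T+\nu,\qquad \av\nu=\bN,\qquad \hb(\nu)\to\gamma(\bN).
\end{equation}
The noise $V-\bL^TX$ has second moment $\bI$. Hence the \emph{piece} $\bL V$ is
a statistic with information $\bDel$, and its noise has inner product $\bDel$
with $\Upsilon$. The remainder $T-\bL V$ is therefore a statistic with
information $\bG-\bDel$, and its noise is orthogonal to that of the piece. We
call $\ell(\bG,\bDel)=-\frac12\log|\bN|$ the \emph{price} of the piece. If
$\bDel=\bO$, nothing is done.

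A message is a list of pieces, each either split off by the sender or
forwarded unchanged.

\begin{lemma}\label{ach}
Suppose the pieces in the message of each node $j$ have total information
$\bB'_j$ and total price $r_j$. Then there is a sequence of codes that
satisfies, on all links at once,
\[
\av{X-\hat X_j}\preceq(\bQ_j+\bB'_j)^{-1}+o(1)\bI,\qquad
\limsup R_j^{(N)}\le\frac12\log\frac{|\bQ_j+\bB'_j|}{|\bQ_j|}+r_j .
\]
\end{lemma}

\begin{IEEEproof}
Suppose first that all lattice indices are delivered without error. List the
pieces on link $j$ in order of creation as $\bL_mV_m$, with information
$\bDel_m$, and put $\bJ_m=\bQ_j+\bDel_1+\dots+\bDel_m$. By orthogonality, the
estimate $\bJ_m^{-1}(\tilde Y_k+\sum_{l\le m}\bL_lV_l)$ of $X$ has error matrix
$\bJ_m^{-1}$. The last $m$ gives the stated distortion. The estimate for $m-1$
gives
\[
\hb(V_m|V_1,\dots,V_{m-1},Y_k)\le\gamma(\bI+\bL_m^T\bJ_{m-1}^{-1}\bL_m).
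\]
Given $Y_k$, the dithers and the earlier indices in the list, the indices of
piece $m$ thus have entropy at most $N$ times
$\frac12\log(|\bJ_m|/|\bJ_{m-1}|)-\frac12\log|\bN_m|+o(1)$. These terms sum to
the stated rate.

Now fix $N$, repeat the scheme independently many times, and compress the
indices on each link by random binning \cite{SW}. At any rates above the
conditional entropies, all indices are recovered with probability tending to
one. Truncating the estimates at a large fixed level changes the distortions
arbitrarily little and makes the contribution of decoding errors vanish. The
tuple of error matrices is an average over dithers and bin assignments, so it
is approached by time sharing among finitely many deterministic codes with the
same rates. Letting $N\to\infty$ completes the proof.
\end{IEEEproof}

It remains to choose the pieces. Each scheme below attains the claimed rate on
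every upstream link as well. By induction from the leaves, it is admissible.

\emph{Regular nodes.} Each node $l$ merges $\tilde Y_l$ with all incoming
pieces, which gives information $\bF_l$. It splits off $\bB_l$ at price
$\ell(\bF_l,\bB_l)$. By (\ref{RG}) its rate is $R_l^{\rm G}$.

\emph{Theorem \ref{two}.} By continuity it suffices to consider
$\bO\preceq\bC\preceq\bB_i$ with $\bC\prec\bF_j$, since any feasible $\bC$ has
this property after multiplication by a factor in $(0,1)$. All upstream nodes
act as regular nodes, except that node $i$ splits off two pieces, first $\bC$
and then $\bB_i-\bC$. Their prices add up to $\ell(\bF_i,\bB_i)$, so its rate
is unchanged. Let $\bDel'$ attain the minimum in (\ref{rho}) for the pair
$(\bK(\bC)-\bK(\bF_j),\,\bD_j-\bK(\bF_j))$, and define $\bB'$ by
$\bK(\bB')=\bK(\bF_j)+\bDel'$. Then $\bC\preceq\bB'\prec\bF_j$ and
$\bK(\bB')\preceq\bD_j$. Node $j$ forwards the piece $\bC$. It merges its other
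inputs, which gives information $\bF_j-\bC$, and splits off $\bB'-\bC$. Its
rate is
\[
\frac12\log\frac{|\bQ_j+\bB'|}{|\bQ_j|}+\ell(\bF_i,\bC)
+\frac12\log\frac{|\bF_j-\bC|}{|\bF_j-\bB'|}.
\]
By (\ref{Kid}), this is the objective in (\ref{main}).

\emph{Theorem \ref{line}.} Nodes off the path act as regular nodes. We arrange
by induction that the message of node $j$ contains, for each block and each
$1\le a\le b_j$, one piece for layer $a$ with price $\pi_a(\bG_{j,a})$. Node
$j$ forwards the layers $a\le\min(b_{j-1},b_j)$ with $\bG_{j,a}\ne\bF_j$. These
have the right price, since $\bG_{j,a}=\bG_{j-1,a}$ for them. In each block
they form an initial segment $a\le c$, possibly with $c=0$. Merging all other
inputs gives a statistic whose information is block diagonal, with blocks
$\bF_j-\bC_c$. From it the node splits off the layers $c+1,\dots,b_j$ of each
block in turn. Layer $a$ has price
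$\ell(\bF_j-\bC_{a-1},\bC_a-\bC_{a-1})=\pi_a(\bF_j)=\pi_a(\bG_{j,a})$. Lemma
\ref{ach} now gives (\ref{lineeq}).

\section{Conclusions, Discussions, and Future Work}

We determined the RD function of a node that receives actual codewords, when
all upstream links satisfy (\ref{range}) and run at their minimum rates. The
result covers two hops, ordered lines of any length, and their extensions by
masked branches. The memoryless Gaussian formula is exact at regular nodes. In
the other cases treated here, it is optimal to forward part of what a better
informed upstream node has encoded and to recompress the rest.

Three questions are left open. The first concerns nodes with two or more
children that cannot be masked, where algebraic structure shared by the
incoming codebooks may help. The second concerns lines that are not ordered,
beyond their first nonregular node, since successive links may then call for
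incompatible layerings. The third is the rest of the rate region, where an
upstream link spends more than its minimum rate in order to relieve a later
one.

\appendix

We prove Lemma \ref{minimax} by an argument modeled on channel enhancement
\cite{WSS,LS}. Subtracting $\bK_2$ from $\bK_1$, $\bE_\pm$, $\bE$ and $\bD$, we
may assume $\bK_2=\bO$. By (\ref{rho}), twice the right side of the lemma is
the minimum of
\[
\log|\bE|-\log|\bD'|-\log|\bE-\bK_1|
\]
subject to $\bE_-\preceq\bE\preceq\bE_+$, $\bO\prec\bD'\preceq\bE$ and
$\bD'\preceq\bD$. From now on, $(\bE,\bD')$ is a minimizer. The constraints are
linear matrix inequalities with a strictly feasible point, so the
Karush--Kuhn--Tucker conditions are necessary. They give positive semidefinite
matrices $\bH,\bM_0,\bM_+,\bM_-$ with
\begin{gather}
\bD'^{-1}=\bM_0+\bH,\qquad
\bJ:=\bE^{-1}-\bM_0+\bM_+=(\bE-\bK_1)^{-1}+\bM_-,\label{kkt1}\\
\bM_0(\bE-\bD')=\bO,\qquad \bH(\bD-\bD')=\bO,\qquad
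\bM_\pm\bDel_\pm=\bO,\label{kkt2}
\end{gather}
where $\bDel_\pm=\bE_\pm-\bE$. Note that $\bJ\succ\bM_-\succeq\bO$. From
(\ref{kkt1}) and (\ref{kkt2}),
\[
\bI+\bH(\bE-\bD)=\bD'^{-1}\bE,\qquad \bD'^{-1}\bE(\bE^{-1}-\bM_0)=\bH .
\]
Hence, for $\bDel_-\preceq\bDel\preceq\bDel_+$,
\begin{equation}\label{ratio}
\frac{|\bI+\bH(\bE+\bDel-\bD)|}{|\bE+\bDel-\bK_1|}
=\frac{|\bE|}{|\bD'|\,|\bE-\bK_1|}\cdot
\frac{|\bI+(\bJ-\bM_+)\bDel|}{|\bI+(\bJ-\bM_-)\bDel|}.
\end{equation}
The last denominator equals $|\bE+\bDel-\bK_1|/|\bE-\bK_1|>0$. We show that the
last fraction is at least one.

The matrix $\bI+\bJ\bDel_-=(\bE-\bK_1)^{-1}(\bE_--\bK_1)$ has positive
eigenvalues. Thus $\bJ^{-1}+\bDel\succeq\bJ^{-1}+\bDel_-\succ\bO$, and
\[
\bOm(\bDel):=\bDel(\bI+\bJ\bDel)^{-1}
=\bJ^{-1}-\bJ^{-1}(\bJ^{-1}+\bDel)^{-1}\bJ^{-1}
\]
is symmetric, nondecreasing in $\bDel$, and at most $\bJ^{-1}$. By
(\ref{kkt2}), $\bM_\pm\bOm(\bDel_\pm)=\bO$. Therefore
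\[
\bM_+^{1/2}\bOm(\bDel)\bM_+^{1/2}\preceq\bO,\qquad
\bO\preceq\bM_-^{1/2}\bOm(\bDel)\bM_-^{1/2}\preceq\bI .
\]
Since $|\bI+(\bJ-\bM_\pm)\bDel|=|\bI-\bM_\pm\bOm(\bDel)|\,|\bI+\bJ\bDel|$, we
conclude that
\[
|\bI+(\bJ-\bM_+)\bDel|\ge|\bI+\bJ\bDel|\ge|\bI+(\bJ-\bM_-)\bDel| .
\]
So the left side of (\ref{ratio}) is at least $|\bE|/(|\bD'|\,|\bE-\bK_1|)$.

It remains to produce $\bS$. As $\bO\preceq\bH\preceq\bD'^{-1}$, the
eigenvalues of $\bH\bD=\bH\bD'$ lie in $[0,1]$, so $\bH\preceq\bD^{-1}$. For
$0<\theta<1$ put $\bH_\theta=(1-\theta)\bH+\theta\bD^{-1}$ and
$\bS=\bH_\theta^{-1}-\bD\succeq\bO$. Then
\[
\frac{|\bE+\bDel+\bS|}{|\bD+\bS|}=|\bI+\bH_\theta(\bE+\bDel-\bD)| .
\]
As $\theta\downarrow0$, this converges to the numerator on the left of
(\ref{ratio}), uniformly in $\bDel$. The lemma follows.

\end{document}
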